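# Optimal Penalties for Sparse Corruption in Signal Separation with Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Li and Chen showed that a norm-constrained signal and an $s$-sparse corruption in $\mathbb R^q$, observed through independent Gaussian dictionaries, can be separated from about $D+L$ measurements. Here $D$ is the Gaussian squared complexity of the signal and $L=2s\log(q/s)$. In two regimes, we determine how much can be saved by replacing the $\ell_1$ norm of the corruption with an arbitrary deterministic penalty, convex or not. The results concern noiseless recovery of the worst fixed $s$-sparse corruption, as $s$ and $q/s$ tend to infinity. For an $\ell_1$-constrained sparse signal of vanishing density, with $L/D$ tending to a positive constant, the optimal number of measurements is asymptotic to the root $n>D$ of $n-D+n\log(n/D)=L$. An explicit trimmed penalty attains it, and $\ell_0$ does not. For a box-constrained binary signal of length $p$, with $\sqrt p\ll L\ll p$, the optimum is $p/2+(1/2+o(1))L$. It is attained by $\ell_{2/3}$, while $\ell_0$ saves only $o(L)$ measurements over $\ell_1$.

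**INDEX TERMS** Corrupted sensing, Gaussian complexity, lower bound, nonconvex penalty, phase transition, signal separation.

## I. INTRODUCTION

This paper concerns the separation of a structured signal $x^*\in\mathbb R^p$ and an $s$-sparse corruption $v^*\in\mathbb R^q$ from

$$y=\Phi x^*+\Psi v^*, \tag{1}$$

where $\Phi\in\mathbb R^{n\times p}$ and $\Psi\in\mathbb R^{n\times q}$ are independent Gaussian dictionaries.

Without corruption, norm minimization recovers $x^*$ from about $D$ measurements, where $D$ is the Gaussian squared complexity of a tangent cone [2]. Foygel and Mackey [3] added a corruption with $\Psi=I$, and Li and Chen [1] treated model (1). By Theorem 1 of [1], the program

$$\min_{x,v}\big\{R(v):\ \|x\|_{\rm sig}\le\|x^*\|_{\rm sig},\ \Phi x+\Psi v=y\big\} \tag{2}$$

with $R=\ell_1$ succeeds from about $D+L$ measurements, where $L=2s\log(q/s)$. For convex $R$, the sum of the two cone complexities is also necessary [4], [6].

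A natural way to seek an improvement is to make $R$ nonconvex. If the signal is absent, $\ell_0$ minimization needs only $s+1$ measurements, and the logarithmic term in the bound for $\ell_r$ fades as $r\to0$ [8]. Nonconvex penalties have also been used in corrupted sensing [9]. If the two costs still added, a good penalty would need only $D+O(s)$ measurements.

We show that they do not add, and we find the optimum over all penalties that do not depend on the dictionaries. We consider exact recovery of the worst fixed $v^*$, with $s\to\infty$ and $q/s\to\infty$.

- Suppose that $L/D$ tends to a positive constant and the signal is $\ell_1$-constrained with vanishing density. Then the optimal $n$ is asymptotic to the root of
$$n-D+n\log(n/D)=L.$$
When $L=D$, the count $2D$ of [1] can be lowered to about $1.455D$ and no further, whereas $\ell_0$ needs about $1.763D$.
- Suppose that the signal is binary and box-constrained, and $\sqrt p\ll L\ll p$. Then the term $L$ can be halved and no more. Among the penalties $\ell_r$ with $0\le r\le1$, only $\ell_{2/3}$ achieves this.

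Both statements are cases of theorems for general signal norms under a geometric condition. The upper bounds concern global minimizers, and no efficient algorithm is claimed.

Section II gives the definitions. Section III states the results and compares them with earlier work. Section IV tabulates the thresholds, Section V contains the proofs, and Section VI lists open questions.

## II. PRELIMINARIES

### A. NOTATIONS

We write $\|\cdot\|$, $\mathbb B$ and $\mathbb S$ for the Euclidean norm, unit ball and unit sphere, and $\Pi_B$ for the projection onto a closed convex set $B$. The set of $j$-sparse vectors is $\Sigma_j$, and

$$Q_j(v)=\min_{u\in\Sigma_j}\|v-u\|^2 .$$

We put $\ell_r(v)=\sum_i|v_i|^r$ for $0<r\le1$, and $\ell_0(v)$ counts the nonzero entries. The letters $g,h$ denote standard Gaussian vectors, $g_0$ is a standard normal variable, and $w(A)=\mathbb E\sup_{z\in A}\langle g,z\rangle$.

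All limits are taken along a sequence of problems with

$$s\to\infty,\qquad q/s\to\infty .$$

We set $\lambda=2\log(q/s)$ and $L=s\lambda$. The abbreviation w.h.p. means with probability tending to one.

We use two standard facts. A $1$-Lipschitz function of $g$ has variance at most $1$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The maximum of $J\to\infty$ independent standard normal variables has mean $(1+o(1))\sqrt{2\log J}$.

### B. PROBLEM FORMULATION

Since there is no noise, we may give $\Phi$ and $\Psi$ independent $N(0,1)$ entries. The signal $x^*\ne0$ and the norm $\|\cdot\|_{\rm sig}$ are deterministic.

A *penalty* is any Borel function $R:\mathbb R^q\to\mathbb R\cup\{+\infty\}$. It may depend on the dimensions, on $s$ and on $x^*$, but not on $\Phi$, $\Psi$ or $v^*$. Program (2) *succeeds* if no feasible pair other than $(x^*,v^*)$ has $R(v)\le R(v^*)$. The success probability is nondecreasing in $n$.

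**Definition 1:** $N(R)$ is the least $n$ such that, for each $v^*\in\Sigma_s$, program (2) succeeds with probability at least $1/2$. We put $N_{\rm opt}=\min_R N(R)$.

Let

$$F=\{a:\|x^*+a\|_{\rm sig}\le\|x^*\|_{\rm sig}\},$$

and let $T$ be the closed cone generated by $F$.

**Definition 2:** The Gaussian squared complexity and the *drift* of the signal are

$$D=\mathbb E\|\Pi_Tg\|^2,\qquad \sigma=\|\mathbb E\,\Pi_Tg\|.$$

The number $D$ is $\omega^2(T_{\rm sig}\cap\mathbb B^p)$ in the notation of [1], [3]. Jensen's inequality gives $\sigma^2\le D$.

For $\tau>0$, we define the trimmed penalty

$$R_\tau(v)=\min_{j\in\mathbb Z,\ 0\le j<\tau}\frac{Q_j(v)}{\tau-j}\quad\text{for } v\in\Sigma_s,\qquad R_\tau(v)=+\infty\quad\text{otherwise}. \tag{3}$$

## III. MAIN RESULTS

### A. SIGNAL AND CORRUPTION OF COMPARABLE COMPLEXITY

**Theorem 1:** Suppose that $L/D\to\rho\in(0,\infty)$. Let $\alpha_*,\alpha_0>1$ solve

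$$\alpha_*-1+\alpha_*\log\alpha_*=\rho,\qquad \alpha_0\log\alpha_0=\rho,$$

and put $\tau=(\alpha_*-1)s/\rho$.

(a) For every signal norm,
$$N(R_\tau)\le(\alpha_*+o(1))D,\qquad N(\ell_0)\le(\alpha_0+o(1))D.$$

(b) If in addition $\sigma^2/D\to1$, then
$$N_{\rm opt}=(\alpha_*+o(1))D,\qquad N(\ell_0)=(\alpha_0+o(1))D.$$

**Remark 1:** Since $\alpha\log\alpha>\alpha-1$ for $\alpha>1$, we have $\alpha_*<\alpha_0<1+\rho$ and $\tau<s/2$.

### B. LIGHT CORRUPTION

**Theorem 2:** Suppose that $\sqrt D=o(L)$ and $L=o(\sigma^2)$. Then

$$N_{\rm opt}=D+\big(\tfrac12+o(1)\big)L .$$

Moreover, for each fixed $r\in[0,1]$,

$$N(\ell_r)=D+(c_r+o(1))L,\qquad c_r=\theta^\theta(1-\theta)^{1-\theta},\quad \theta=\frac r{2-r},$$

where $0^0=1$. In particular, $c_0=c_1=1$, and $c_r=1/2$ only for $r=2/3$.

**Remark 2:** These transitions are sharp. The proofs show that the worst-case success probability tends to one above each threshold and to zero below it, given a margin $\epsilon L$ for any fixed $\epsilon>0$.

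**Remark 3:** Each lower bound produces a second solution of (1) with both $\|x\|_{\rm sig}\le\|x^*\|_{\rm sig}$ and $R(v)\le R(v^*)$. It therefore applies to all three formulations in [1], including the minimization of $\|x\|_{\rm sig}+\gamma R(v)$ with any weight $\gamma>0$.

### C. COMPARISON WITH RELATED LITERATURE

Phase transitions for convex separation are established in [4]–[7]. They describe a given pair of convex penalties, and they give $N(\ell_1)\sim(1+\rho)D$ in the setting of Theorem 1. Stojnic's converse to Gordon's escape theorem [11] assumes a duality property of the set of descent directions. These results do not cover an arbitrary $R$.

For nonconvex penalties, [8], [9] give sufficient conditions for recovery. Wang, Xu and Tang [10] found sharp thresholds for $\ell_r$ decoding when $\Psi=I$ and the signal is unconstrained. We know of no earlier determination of the optimum over all corruption penalties when the signal is constrained by a norm.

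The shape of the constraint matters. If the norm ball in (2) is replaced by a known $D$-dimensional subspace, whose drift is zero, the signal can be projected out. Then $\ell_0$ needs only $D+s+1$ measurements.

Our Gaussian comparisons are Gordon's [15]. The greedy selection in Lemma 4 is the encoder of Venkataramanan, Sarkar and Tatikonda [12]. We use their exponential coefficient profile for $\ell_0$, and a different profile for general $R$. Trimmed penalties have been studied before, for example in [13]. The quantity $\sigma^2$ appears in the variance bounds of [14].

### D. PROOF OUTLINE

For the lower bounds, we take a finite family of sparse vectors and let $v^*$ be its most heavily penalized member. Every other member $v$ then satisfies $R(v)\le R(v^*)$, and it remains to find one with $\Psi(v^*-v)\in\Phi F$. A large drift forces a multiple of $\Phi F$ to contain a large Euclidean ball. We choose $v$ so as to move $\Psi(v^*-v)$ toward that ball.

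For Theorem 1(a), Gordon's inequality reduces recovery to an approximation problem for one Gaussian vector. A competitor with $k$ new support positions has about $e^{k\lambda/2}$ choices for them. The penalty (3) is designed so that each choice succeeds with probability much smaller than $e^{-k\lambda/2}$, for every $k$.

### E. SOME EXAMPLES

We apply the theorems to the two signal classes of [1]. In both, the difficult corruption need not be small in amplitude. The proofs are at the end of Section V.

**Corollary 1:** Let $\|\cdot\|_{\rm sig}=\|\cdot\|_1$, and let $x^*$ have exactly $s_0$ nonzero entries, with $p/s_0\to\infty$. Then $D\sim\sigma^2\sim2s_0\log(p/s_0)$. Hence both parts of Theorem 1 apply when $L/D\to\rho\in(0,\infty)$.

In that case, suppose also that the nonzero entries of $x^*$ have equal magnitude, and let $n=\lfloor\alpha D\rfloor$ with fixed $\alpha\in(1,\alpha_*)$. Then every penalty fails w.h.p. on some $v^*\in\Sigma_s$ with $\|v^*\|\asymp\|x^*\|$.

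**Corollary 2:** Let $\|\cdot\|_{\rm sig}=\|\cdot\|_\infty$ and $x^*\in\{\pm1\}^p$. If $\sqrt p=o(L)$ and $L=o(p)$, then Theorem 2 applies with $D=p/2$.

Suppose also that $p=O(q)$, and fix $\beta,\epsilon\in(0,1)$. If $n\le p/2+(1-\epsilon)L/2$, then every penalty fails w.h.p. on some $s$-sparse $v^*\in\{0,\beta\}^q$.

## IV. NUMERICAL VALUES

The table gives the limits of $N/D$ under the assumptions of Theorem 1(b). The entries are computed from the formulas and are not simulation results.

| $\rho$ | $\ell_1$, as in [1] | $\ell_0$ | Best penalty |
|---|---|---|---|
| 0.1 | 1.1 | 1.096 | 1.049 |
| 1 | 2 | 1.763 | 1.455 |
| 10 | 11 | 5.729 | 4.423 |
| 100 | 101 | 29.54 | 24.14 |

## V. SUPPORTING LEMMATA AND PROOFS OF MAIN RESULTS

We begin with two known consequences of Gordon's inequalities.

**Lemma 1:** Let $G$ be an $n\times m$ standard Gaussian matrix, and let $A\subset\mathbb R^m$ be nonempty and compact.

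(a) Suppose that $A\subset\varrho\mathbb B$, and put $c=w(A)-\varrho(\sqrt n+t)$ with $t>0$. With probability at least $1-e^{-t^2/2}$,
$$\min_{u\in\mathbb S}\max_{z\in A}\langle u,Gz\rangle\ge c.$$
On this event, $G\,{\rm conv}A$ contains $c\mathbb B$ if $c\ge0$, and meets $|c|\mathbb B$ if $c<0$.

(b) If $A\subset\mathbb S$ and $W\subset\mathbb R^n$ is nonempty and closed, then, for independent $g,h$,
$$\mathbb P\{GA\cap W\ne\emptyset\}\le2\,\mathbb P\Big\{{\rm dist}(h,W)\le\max_{z\in A}\langle g,z\rangle\Big\}.$$

**Proof:** (a) The increments of $\langle u,Gz\rangle$ are at most those of $\langle g,z\rangle+\varrho\langle h,u\rangle$, with equality for fixed $u$. By [15, Theorem 1.4], the expected min–max of the first process is at least that of the second, which is at least $w(A)-\varrho\sqrt n$. The min–max is $\varrho$-Lipschitz in $G$, so concentration applies. The last assertion follows by separation.

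(b) The covariances of $\langle u,Gz\rangle+g_0$ and $\langle u,h\rangle-\langle g,z\rangle$ differ by $(1-\langle u,u'\rangle)(1-\langle z,z'\rangle)\ge0$, which vanishes for $z=z'$. Subtract $\langle u,\xi\rangle$ from both processes, maximize over $u\in\mathbb S$, and minimize over $(z,\xi)\in A\times W$. By [15, Theorem 1.1], ${\rm dist}(GA,W)+g_0$ stochastically dominates ${\rm dist}(h,W)-\max_A\langle g,z\rangle$. Finally, $\mathbb P\{g_0\le0\}=1/2$. □

For the lower bounds, we work with a dilation $KF$. Write

$$d^2=\mathbb E\|\Pi_{KF}g\|^2,\qquad \mathbb E\,\Pi_{KF}g=\tilde\sigma a_0,\qquad \|a_0\|=1,\quad\tilde\sigma\ge0 .$$

As $K\to\infty$, we have $\Pi_{KF}g\to\Pi_Tg$, and $\|\Pi_{KF}g\|\le\|g\|$. By dominated convergence, we can fix a deterministic $K$ for each problem so that

$$d^2=D+o(L),\qquad \tilde\sigma=(1+o(1))\sigma. \tag{4}$$

Since $F$ is convex and contains $0$, its dilations are nested and $tF+t'F=(t+t')F$ for $t,t'\ge0$.

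**Lemma 2:** The compact convex set

$$A=\{a\in KF:\ \|a\|\le d+3,\ |\langle a,a_0\rangle-\tilde\sigma|\le3\}$$

is nonempty and satisfies $w(A)\ge d^2-7d$. For $a\in A$ and $\mu\in\mathbb R$,

$$\|a-\mu a_0\|^2\le(d+3)^2-2\mu\tilde\sigma+6|\mu|+\mu^2. \tag{5}$$

**Proof:** Inequality (5) follows by expanding the square. Put $a=\Pi_{KF}g$, a $1$-Lipschitz function of $g$. Then ${\rm Var}\langle a,a_0\rangle\le1$, and

$$\mathbb E(\|a\|-d)^2=2d(d-\mathbb E\|a\|)\le2\,{\rm Var}\|a\|\le2 .$$

By Chebyshev's inequality, with probability at least $2/3$ we have $a\in A$ and $\|a\|\ge d-3$. Also $\langle g,a\rangle\ge\|a\|^2$, because $0\in KF$.

If $d\ge3$, the variable $\max_{z\in A}\langle g,z\rangle$ thus has median at least $(d-3)^2$. Its standard deviation is at most $d+3$, so its mean is at least $(d-3)^2-(d+3)\ge d^2-7d$. If $d<3$, use $w(A)\ge0$. □

The next lemma needs no convexity on the corruption side.

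**Lemma 3:** Let $\Omega$ be a finite set of unit vectors in $\mathbb R^q$, and put $w=w(\Omega)$. Suppose that $d=o(w^2)$, $w=o(\tilde\sigma)$, and $n\le d^2+(1-\epsilon)w^2$ for a fixed $\epsilon\in(0,1)$. Then w.h.p. some $b\in\Omega$ satisfies

$$-\Psi b\in\frac{K}{(1-\epsilon)w}\,\Phi F .$$

**Proof:** Since $\tilde\sigma\le d$, the assumptions imply $w\to\infty$. Put $\eta^2=(1-\epsilon/2)w^2$, and choose $t\to\infty$ with $td=o(w^2)$.

Let $\xi\in\mathbb R^n$ be any standard Gaussian vector independent of $\Phi$. Apply Lemma 1(a) to the matrix $[\Phi\ \ \xi]$ and the set $(A-\mu a_0)\times\{\nu\}$, for $(\mu,\nu)=(\eta,0),(-\eta,0),(0,\eta)$. By Lemma 2 and the inequality $xy\le(x^2+y^2)/2$,

$$c\ge d^2-7d-\tfrac12\big[(d+3)^2-2\mu\tilde\sigma+6\eta+\eta^2+(\sqrt n+t)^2\big]
\ge\mu\tilde\sigma-\tfrac12(\eta^2+n-d^2)-O(td).$$

This is eventually at least $\mu\tilde\sigma-\eta^2$. With $\mathcal C=\Phi A/\eta$, we obtain w.h.p.

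$$\Phi a_0+(\tilde\sigma-\eta)\mathbb B\subset\mathcal C,\qquad {\rm dist}(-\Phi a_0,\mathcal C)\le\tilde\sigma+\eta,\qquad {\rm dist}(-\xi,\mathcal C)\le\eta. \tag{6}$$

Let $z$ be the shortest vector in $\Phi a_0+\mathcal C$. Put $u=z/\|z\|$, or a fixed unit vector if $z=0$. Thus $u$ depends only on $\Phi$. By (6), $\|z\|\le\tilde\sigma+\eta$ and $z+(\tilde\sigma-\eta)\mathbb B\subset2\mathcal C$. It follows that

$$u+\frac{\tilde\sigma-\eta}{\tilde\sigma+\eta}\,\mathbb B\subset\frac{4K}{\eta(\tilde\sigma-\eta)}\,\Phi F. \tag{7}$$

Indeed, if $\|z\|\ge(\tilde\sigma-\eta)/2$, divide by $\|z\|$. Otherwise the ball $z+(\tilde\sigma-\eta)\mathbb B$ contains $\frac{\tilde\sigma-\eta}2(u+\mathbb B)$, and we divide by $(\tilde\sigma-\eta)/2$.

Now let $b\in\Omega$ maximize $\langle-\Psi^{\mathsf T}u,b\rangle$, and call the maximum $M$. With an independent $g_0$, put

$$\xi=(I-uu^{\mathsf T})\Psi b+g_0u.$$

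Conditionally on $\Phi$ and $\Psi^{\mathsf T}u$, this vector is standard Gaussian, so (6) applies to it. We have

$$-\Psi b=-\xi+(M+g_0)u\in\mathcal C+(M+g_0)u+\eta\mathbb B.$$

By concentration, $M+g_0=(1+o(1))w$ w.h.p. Hence $(M+g_0)\frac{\tilde\sigma-\eta}{\tilde\sigma+\eta}\ge\eta$, and (7) gives

$$-\Psi b\in\frac K\eta\Big(1+\frac{4(M+g_0)}{\tilde\sigma-\eta}\Big)\Phi F.$$

The factor in parentheses tends to $1$, and $\eta/w=\sqrt{1-\epsilon/2}>1-\epsilon$. □

**Lemma 4:** Suppose that $L/n\to\bar t\in(0,\infty)$. Let $f,Y$ be positive $C^1$ functions on $[0,\bar t\,]$ with

$$Y'=f^2-2f\sqrt Y. \tag{8}$$

Fix $s$ disjoint blocks of coordinates, of equal size of order $q/s$. Put $\Delta=\bar t/s$ and $f_i=f((i-1)\Delta)$. Let $\mathcal V_f$ consist of the $s$-sparse vectors with exactly one nonzero entry in each block, equal to $f_i\sqrt\Delta$ in block $i$.

Let $z_0$ be independent of the columns of $\Psi$ in these blocks, and suppose that $\|z_0\|^2/n\to Y(0)$ in probability. Then w.h.p. some $v\in\mathcal V_f$ satisfies $\|z_0+\Psi v\|^2=(Y(\bar t\,)+o(1))n$.

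**Proof:** Given $z_{i-1}$, choose the column $\psi_i$ of block $i$ that maximizes $\langle\psi,-z_{i-1}/\|z_{i-1}\|\rangle$, and call the maximum $M_i$. Put $z_i=z_{i-1}+f_i\sqrt\Delta\,\psi_i$ and $Y_i=\|z_i\|^2/n$. Then

$$Y_i=Y_{i-1}+\Delta\Big(f_i^2\,\frac{\|\psi_i\|^2}n-2f_i\sqrt{Y_{i-1}}\,\frac{M_i}{\sqrt{n\Delta}}\Big).$$

Block $i$ is independent of $z_{i-1}$. So $M_i$ is a maximum of independent standard normal variables, and $\|\psi_i\|^2-M_i^2$ has the law $\chi^2_{n-1}$. Since $n\Delta\sim\lambda$ and $\lambda/n=O(1/s)$, the errors

$$\epsilon_i=\big|\|\psi_i\|^2/n-1\big|+\big|M_i/\sqrt{n\Delta}-1\big|$$

have a common mean that tends to zero. Hence $\Delta\sum_i\epsilon_i\to0$ in probability.

While $Y_i$ stays in $[\frac12\min Y,\,2\max Y]$, the recursion is the Euler scheme for (8), with a Lipschitz right side and total perturbation $O(\Delta\sum_i\epsilon_i)$. The discrete Gronwall inequality bounds $|Y_i-Y(i\Delta)|$ by $o(1)$ w.h.p., up to and including the first exit from this interval. So w.h.p. there is no exit, and $Y_s=Y(\bar t\,)+o(1)$. □

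**Lemma 5:** Suppose that $L\asymp n$. Let $|S|=s$, let $h$ be independent of $\Psi$, and fix $\epsilon\in(0,1)$. There are constants $c,C>0$ such that w.h.p. the following hold.

1. $\|h\|\le2\sqrt n$, and $c\sqrt n\|b\|\le\|\Psi b\|\le C\sqrt n\|b\|$ for all $b\in\Sigma_{2s}$.
2. $\|h+\Psi b\|^2\ge(1-\epsilon)n(1+\|b\|^2)$ for all $b$ supported in $S$.
3. $\|z+\Psi u\|^2\ge(e^{-j\lambda/n}-\epsilon)\|z\|^2$ for all $z$ in the range of $[h\ \ \Psi_S]$, all $j\le s$, and all $u\in\Sigma_j$ supported in $S^c$.

**Proof:** We have $s=o(n)$, and for $j\ge1$,

$$\log\binom qj\le\frac{j\lambda}2+j\log\frac{es}j\le\frac{j\lambda}2+s. \tag{9}$$

For $m\le n$, the singular values of an $n\times m$ Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. This gives item 2. With (9) and a union bound, it also gives the upper bounds in item 1.

For a fixed unit vector $b$, we have $\mathbb P\{\|\Psi b\|\le2c\sqrt n\}\le(4ec^2)^{n/2}$. There are $e^{O(n)}$ supports of size $2s$, and the unit sphere on each has a $(c/C)$-net of size $e^{o(n)}$. A union bound with $c$ small proves the lower bound in item 1.

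Let $Z_j$ be the squared distance from a fixed unit vector to the span of $j\ge1$ independent Gaussian vectors. Its law is ${\rm Beta}(\frac{n-j}2,\frac j2)$. By Stirling's formula, uniformly in $j\le s$,

$$\mathbb E\,Z_j^{-(n-j-1)/2}=\frac{\Gamma(\frac12)\Gamma(\frac n2)}{\Gamma(\frac{j+1}2)\Gamma(\frac{n-j}2)}=e^{o(n)}. \tag{10}$$

Markov's inequality gives

$$\mathbb P\{Z_j\le e^{-j\lambda/n-\epsilon/2}\}\le e^{-j\lambda/2-\epsilon n/4+o(n)}.$$

Condition on $[h\ \ \Psi_S]$. Take a union bound over $j$, over the supports in $S^c$, and over an $(\epsilon/4)$-net of the unit sphere of the range of $[h\ \ \Psi_S]$. Squared distance to a subspace is $2$-Lipschitz on that sphere, so item 3 follows. □

**Proof of Theorem 1(a):** Let $R$ be $\ell_0$ or $R_\tau$, and let $n=\lceil\alpha D\rceil$ with $\alpha>1$ fixed. Fix $v^*\in\Sigma_s$ and a set $S\supset{\rm supp}\,v^*$ of size $s$. All estimates below are uniform in $v^*$.

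Let $U$ be the cone generated by $\{v-v^*:R(v)\le R(v^*)\}$, that is, the set of nonnegative multiples of these vectors. Each $b\in U$ has at most $s$ nonzero entries outside $S$. Almost surely, $\Psi$ annihilates no nonzero vector of $\Sigma_{2s}$. Failure therefore implies that $\Phi(T\cap\mathbb S)$ meets $-\Psi U$.

Apply Lemma 1(b) conditionally on $\Psi$, with $W$ the closure of $-\Psi U$. We have $\max_{T\cap\mathbb S}\langle g,a\rangle\le\|\Pi_Tg\|\le(1+o(1))\sqrt D$ w.h.p. So it suffices to show that w.h.p.

$$\inf_{b\in U}\|h+\Psi b\|^2\ge\zeta'n\quad\text{for some constant }\zeta'>1/\alpha. \tag{11}$$

For $R=\ell_0$, items 2 and 3 of Lemma 5 bound this infimum below by $(e^{-L/n}-\epsilon)(1-\epsilon)n$. If $\alpha>\alpha_0$, then $e^{-\rho/\alpha}>1/\alpha$, and (11) holds for small $\epsilon$.

Now let $R=R_\tau$ and $\alpha>\alpha_*$. We have $\tau\lambda/n\to(\alpha_*-1)/\alpha$ and $\alpha_*-1+\alpha\log\alpha>\rho$. So we can choose $\zeta$ slightly larger than $1/\alpha$, and then $\epsilon>0$, such that eventually

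$$(1-2\epsilon)\zeta>\frac1\alpha,\qquad \frac{\tau\lambda}n\le1-\zeta-\epsilon,\qquad \tau\lambda+n\log\frac1\zeta\ge L+2\epsilon n. \tag{12}$$

Let $\mathcal G$ be the event of Lemma 5.

*Step 1: a property of descent directions.* Let $b\in U$ and $k=\ell_0(b_{S^c})$. We claim that some integer $j$ with $0\le j<\tau$ satisfies

$$(\tau-s+k)\,Q_j(b_{S^c})\le(\tau-j)\|b_S\|^2. \tag{13}$$

If $\tau-s+k\le0$, take $j=0$. Otherwise, by homogeneity, assume that $b=v-v^*$ with $R_\tau(v)\le R_\tau(v^*)$. The vector $v_S$ is $(s-k)$-sparse and $s-k<\tau$. Hence

$$\|b_S\|^2\ge Q_{s-k}(v^*)\ge(\tau-s+k)R_\tau(v^*).$$

Deleting entries does not increase any $Q_j$, so $R_\tau(v^*)\ge R_\tau(v)\ge R_\tau(b_{S^c})$. The index attaining the minimum in $R_\tau(b_{S^c})$ gives (13).

*Step 2: one fixed direction.* Fix $b\in U$, with $k$ and $j$ as in Step 1. Write $b_{S^c}=u+u'$, where $u$ keeps the $j$ largest entries in magnitude. Put $Q=\|u'\|^2=Q_j(b_{S^c})$, and

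$$z_0=h+\Psi b_S,\qquad z_1=z_0+\Psi u,\qquad z_2=z_1+\Psi u',\qquad Z=\min\Big\{1,\frac{\|z_1\|^2}{\|z_0\|^2}\Big\}.$$

By Lemma 5 and (12), the event $\mathcal G$ implies

$$\|z_0\|^2\ge(1-\epsilon)n(1+\|b_S\|^2),\qquad Z\ge1-\frac{j\lambda}n-\epsilon\ge\zeta+\frac{(\tau-j)\lambda}n. \tag{14}$$

Condition on a pair $(z_0,z_1)$ satisfying (14), and consider the event

$$\mathcal A_b=\{\|z_2\|^2\le(1-\epsilon)\zeta n\}.$$

If $Q=0$, this event is impossible. If $Q>0$, then $\Psi u'\sim N(0,QI)$ is independent of $(z_0,z_1)$. For $\gamma>0$,

$$\mathbb E\Big[e^{-\gamma\|z_2\|^2/(2Q)}\,\Big|\,z_0,z_1\Big]=(1+\gamma)^{-n/2}\exp\Big(-\frac{\gamma\|z_1\|^2}{2Q(1+\gamma)}\Big).$$

Choose $1+\gamma=Z/\zeta$, so that $\|z_1\|^2/(1+\gamma)\ge\zeta\|z_0\|^2$. Markov's inequality, (14) and (13) give

$$\mathbb P\{\mathcal A_b\mid z_0,z_1\}\le\Big(\frac\zeta Z\Big)^{n/2}\exp\Big(-\frac{(1-\epsilon)n(Z-\zeta)\|b_S\|^2}{2Q}\Big)
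\le\Big(\frac\zeta Z\Big)^{n/2}e^{-(1-\epsilon)(\tau-s+k)\lambda/2}.$$

If $u=0$, then $Z=1$. Otherwise $Z$ is at least the squared distance from $z_0/\|z_0\|$ to the line spanned by the independent Gaussian vector $\Psi u$. By (10) with index $1$,

$$\mathbb E\big[Z^{-n/2}\mathbf 1_{Z\ge\zeta}\big]\le\zeta^{-1}\,\mathbb E Z^{-(n-2)/2}\le e^{o(n)}.$$

Since $(\tau-s+k)\lambda\le\tau\lambda\le n$, the last inequality in (12) now yields

$$\mathbb P(\mathcal A_b\cap\mathcal G)\le\zeta^{n/2}e^{-(\tau-s+k)\lambda/2+\epsilon n/2+o(n)}\le e^{-k\lambda/2-\epsilon n/2+o(n)}. \tag{15}$$

*Step 3: all directions.* On $\mathcal G$, every $b\in U$ with $\|h+\Psi b\|^2\le n$ has $\|b\|\le3/c$. Fix $\delta>0$. For each $I\subset S^c$ with $|I|\le s$, choose a $\delta$-net inside the set

$$\{b\in U:\ {\rm supp}\,b_{S^c}=I,\ \|b\|\le3/c\}.$$

Each net can be chosen with at most $(1+6/(c\delta))^{2s}=e^{o(n)}$ points. By (9) and (15), w.h.p. $\mathcal G$ holds and $\mathcal A_b$ occurs for no net point. Item 1 of Lemma 5 then gives

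$$\inf_{b\in U}\|h+\Psi b\|\ge\big(\sqrt{(1-\epsilon)\zeta}-C\delta\big)\sqrt n.$$

For small $\delta$, this proves (11) with $\zeta'=(1-2\epsilon)\zeta$. □

**Proof of Theorem 1(b):** Only the lower bounds remain. Let $n=\lfloor\alpha D\rfloor$ with $\alpha>1$ fixed, and put $\bar t=\rho/\alpha$.

By (4), (5) and $\sigma^2/D\to1$, the set $A-\tilde\sigma a_0$ has radius $o(\sqrt D)$. Its width is at least $(1-o(1))D$. Apply Lemma 1(a) with $t=\sqrt n$ and divide by $\tilde\sigma$. With $h=\Phi a_0$ and $\beta=\tilde\sigma/K$, we get w.h.p.

$$h+(1-o(1))\sqrt D\,\mathbb B\subset\beta^{-1}\Phi F. \tag{16}$$

Here $h$ is standard Gaussian and independent of $\Psi$.

Suppose that $\alpha<\alpha_*$. Define $\varphi:[0,\bar t\,]\to(0,1]$ by $1-\varphi(t)-\log\varphi(t)=t$, and put $\zeta=\varphi(\bar t\,)$. Since $1-1/\alpha+\log\alpha<\bar t$, we have $\zeta<1/\alpha$. Set

$$f=\sqrt{\frac{\varphi}{(1+\zeta)(1+\varphi)}},\qquad Y=\frac{\varphi(1+\varphi)}{1+\zeta}.$$

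From $\varphi'=-\varphi/(1+\varphi)$, both sides of (8) equal $-\frac{\varphi(1+2\varphi)}{(1+\zeta)(1+\varphi)}$. Moreover,

$$\int_0^{\bar t}f^2=\frac{1-\zeta}{1+\zeta},\qquad Y(0)=1+\int_0^{\bar t}f^2,\qquad Y(\bar t\,)=\zeta. \tag{17}$$

Form $\mathcal V_f$ with blocks of size $\lfloor q/s\rfloor$. Given any penalty $R$, let $v$ maximize $R(\beta v)$ over this finite set, and put $v^*=\beta v$.

Remove from each block the coordinate used by $v$. The vector $z_0=h-\Psi v$ is independent of the remaining columns, and $\|z_0\|^2/n\to Y(0)$ by (17). Lemma 4 gives w.h.p. a vector $v'\in\mathcal V_f\setminus\{v\}$ with

$$\|h+\Psi(v'-v)\|^2=(\alpha\zeta+o(1))D.$$

Since $\alpha\zeta<1$, the point $-\Psi(v'-v)$ lies in the ball in (16). So some $a\in F$ satisfies $\Phi a+\Psi(\beta v'-v^*)=0$. The pair $(x^*+a,\beta v')$ is feasible and $R(\beta v')\le R(v^*)$. Hence (2) fails.

For $\ell_0$, suppose that $\alpha<\alpha_0$, so that $\alpha e^{-\bar t}<1$. The functions $f(t)=e^{-t/2}$ and $Y(t)=e^{-t}$ satisfy (8). Take any $v\in\mathcal V_f$, and put $v^*=\beta v/n$ and $z_0=h-\Psi v/n$. The same argument gives a feasible competitor $\beta v'$ with $\ell_0(\beta v')=s=\ell_0(v^*)$. □

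**Proof of Theorem 2:** *Upper bounds.* Fix $v^*\in\Sigma_s$ and $S\supset{\rm supp}\,v^*$ with $|S|=s$. If $\ell_r(v^*+b)\le\ell_r(v^*)$, subadditivity gives $\ell_r(b_{S^c})\le\ell_r(b_S)$.

For $r>0$, we have $1=\theta/r+(1-\theta)/2$ and $\theta(1/r-1/2)=1/2$. Hölder's inequality gives

$$\|b_{S^c}\|_1\le\|b_{S^c}\|_r^\theta\|b_{S^c}\|^{1-\theta}\le\sqrt s\,\|b_S\|^\theta\|b_{S^c}\|^{1-\theta}\le\sqrt{c_rs}\,\|b\|.$$

For $r=0$, the final bound holds because $b_{S^c}\in\Sigma_s$. Let $U=\{b:\|b_{S^c}\|_1\le\sqrt{c_rs}\,\|b\|\}$. For $b\in U\cap\mathbb S$,

$$\langle g,b\rangle\le\sqrt\lambda\,\|b_{S^c}\|_1+X\le\sqrt{c_rL}+X,\qquad X^2=\|g_S\|^2+\sum_{i\notin S}\big(|g_i|-\sqrt\lambda\big)_+^2. \tag{18}$$

Since $\mathbb E(|g_0|-t)_+^2\le e^{-t^2/2}$, we have $\mathbb EX^2\le2s$. By the Cauchy–Schwarz inequality, the set $A'=(T\times U)\cap\mathbb S$ satisfies

$$w(A')^2\le D+\big(\sqrt{c_rL}+\sqrt{2s}\big)^2=D+(c_r+o(1))L.$$

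If $n=\lceil D+(c_r+\epsilon)L\rceil$, then $\sqrt n-w(A')\to\infty$, because $\sqrt D=o(L)$. Lemma 1(b), with $G=[\Phi\ \ \Psi]$ and $W=\{0\}$, shows that (2) succeeds w.h.p. The case $r=2/3$ gives the upper bound on $N_{\rm opt}$.

*Lower bound for every penalty.* Given $m$ disjoint blocks of equal size, let $V_m$ be the set of $m$-sparse zero–one vectors with one nonzero entry in each block. If $m\asymp s$ and the block size is of order $q/s$, then $w(V_m)\sim m\sqrt\lambda$.

Take $m=s$. For $v\in V_s$, let

$$\Omega_v=\big\{(v'-v)/\sqrt{2s}:\ v'\in V_s,\ \langle v',v\rangle=0\big\}.$$

Its width $w$ does not depend on $v$, and $w^2\sim L/2$. Choose

$$0<\beta\le\frac{(1-\epsilon)w}{K\sqrt{2s}}. \tag{19}$$

Given $R$, let $v$ maximize $R(\beta v)$ over $V_s$, and put $v^*=\beta v$.

By (4) and the assumptions of the theorem, Lemma 3 applies when $n\le D+(1-2\epsilon)L/2$. It gives w.h.p. a vector $v'\in V_s\setminus\{v\}$ with $-\Psi(\beta v'-v^*)\in\Phi F$. Since $R(\beta v')\le R(v^*)$, program (2) fails.

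*Lower bound for $\ell_r$.* Let $v^*=\beta\mathbf 1_S$, and place the blocks in $S^c$. For $r>0$, fix $\kappa>0$ and let $m=\lfloor\kappa s\rfloor$. The vectors $\beta(s/m)^{1/r}v'$ with $v'\in V_m$ have the same penalty as $v^*$. Their differences from $v^*$ have a common norm. The set $\Omega$ of normalized differences satisfies

$$\frac{w(\Omega)^2}L\to\frac{\kappa^{2-2/r}}{1+\kappa^{1-2/r}}=\frac{t^{1-\theta}}{1+t},\qquad t=\kappa^{1-2/r}.$$

For $r=0$, the vectors $\beta\sqrt t\,v'$ with $v'\in V_s$ give the same limit with $\theta=0$.

In both cases $t>0$ is arbitrary, and $\sup_{t>0}t^{1-\theta}/(1+t)=c_r$. Apply Lemma 3, with $\beta$ so small that the common norm is at most $(1-\epsilon)w(\Omega)/K$. Letting $\epsilon\to0$ and optimizing over $t$ gives $N(\ell_r)\ge D+(c_r-o(1))L$. □

**Proof of Corollary 1:** Let $S_0={\rm supp}\,x^*$ and $L_0=2s_0\log(p/s_0)$. The vector $a=\Pi_Tg$ satisfies

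$$\|a\|^2=\langle g,a\rangle,\qquad \|a_{S_0^c}\|_1\le-\langle{\rm sign}\,x^*,a\rangle.$$

Threshold $g$ at $\sqrt{2\log(p/s_0)}$ as in (18), and take expectations. This gives

$$D\le\sqrt{L_0}\,\sigma+\sqrt{2s_0D}. \tag{20}$$

Since $\sigma\le\sqrt D$, we get $D\le(1+o(1))L_0$.

For a fixed integer $M$, form $V_{Ms_0}\subset\mathbb R^p$ with blocks of size $\lfloor(p-s_0)/(Ms_0)\rfloor$ in $S_0^c$. The cone $T$ contains $M^{-1}V_{Ms_0}-{\rm sign}\,x^*$, so $D\ge(1-o(1))L_0/(1+1/M)$. Hence $D\sim L_0$, and (20) gives $\sigma^2\sim D$.

For the last assertion, scale the nonzero entries of $x^*$ to $\pm1$. The set $M^{-1}V_{Ms_0}$ lies in $x^*+F$. It has radius $\sqrt{s_0/M}$ and width $(1+o(1))\sqrt{s_0D}$. Let $M\to\infty$ slowly. Then Lemma 1(a) gives (16) with $h=-\Phi x^*/\sqrt{s_0}$ and $\beta=\|x^*\|$. By (17), the corruption constructed after (16) satisfies $\|v^*\|^2/\|x^*\|^2\to(1-\zeta)/(1+\zeta)$. □

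**Proof of Corollary 2:** Up to sign changes, $F=[0,2]^p$ and $T$ is the nonnegative orthant. Thus $D=p/2$ and $\sigma^2=p/(2\pi)$, and Theorem 2 applies.

If $p=O(q)$, take $K=\sqrt\lambda/2$. Then $\tilde\sigma\sim\sigma$, and

$$0\le D-d^2=p\int_{\sqrt\lambda}^\infty2t\,\mathbb P\{g_0>t\}\,dt\le pe^{-\lambda/2}=O(s).$$

So (4) holds. The right side of (19) tends to $1-\epsilon$, where that $\epsilon$ may be arbitrarily small. Every fixed $\beta\in(0,1)$ is therefore admissible. □

## VI. CONCLUSION AND FUTURE WORK

Under the drift conditions of Theorems 1 and 2, we found exactly how far a change of corruption penalty can improve the count $D+L$ of Li and Chen. When the two complexities are comparable, the limit is the root of $n-D+n\log(n/D)=L$. For light corruption, it is $D+(1/2+o(1))L$. In neither case is $\ell_0$ optimal.

We have not determined the optimum for binary signals with $L\asymp p$. It also remains open whether the optimal counts can be reached in polynomial time, or without knowledge of $\|x^*\|_{\rm sig}$.
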